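\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption H}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\wm}{\mathcal M_\beta}
\newcommand{\wc}{\mathcal C_\beta}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\xn}[1]{X^{(#1)}}
\newcommand{\xl}[1]{\overline X^{(#1)}}
\newcommand{\rb}{\overline\rho}
\newcommand{\mb}{\overline\mu}
\DeclareMathOperator{\Law}{Law}
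\DeclareMathOperator{\tr}{tr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A short proof of the mean-field limits for\\ Consensus-Based Optimization and Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for consensus-based algorithms are usually derived for a limiting equation, and a quantitative mean-field limit carries them over to finitely many particles. Gerber, Hoffmann and Vaes proved such a limit for Consensus-Based Optimization and for Consensus-Based Sampling, with rate $J^{-1/2}$ in the number $J$ of particles. We give a shorter proof of their two theorems, under the same assumptions and for both methods at once. It rests on one deterministic inequality, which compares the weighted moments of the particles directly with those of the mean-field law. Sznitman's coupling argument then runs as in the Lipschitz case, with no exceptional event, stopping time, $J$-uniform moment bound or theorem on ratio estimators. A truncation in the same inequality gives the rate $J^{-1/2}$ also for initial laws with few moments, for which slower rates were known.
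\end{abstract}

\begin{quote}\small
\textbf{Keywords.} Propagation of chaos, synchronous coupling, Consensus-Based Optimization, Consensus-Based Sampling.

\textbf{MSC codes.} 65C35, 60H10, 60K35.
\end{quote}

\section{Introduction}

Consensus-based methods minimize a function $f\colon\R^d\to\R$, or sample approximately from the density proportional to $\e^{-f}$, by moving a cloud of particles that use only values of $f$. Much of their analysis concerns the nonlinear equation that describes infinitely many particles, so one needs to know how far a finite cloud is from this limit. The classical theory does not answer this question. The interaction contains a ratio whose denominator can be arbitrarily small and, in the case of sampling, the square root of a matrix that can be singular.

Gerber, Hoffmann and Vaes \cite[Theorems 2.6 and 2.10]{GHV} showed that, on bounded time intervals, the pathwise distance is nevertheless of order $J^{-1/2}$ in every $L^p$. This paper proves the same result with much less machinery. We recall the two methods in Subsections~\ref{sub:cbo} and~\ref{sub:cbs}, discuss the existing proofs in Subsection~\ref{sub:lit}, and explain what is different here in Subsection~\ref{sub:contrib}.

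\subsection{Consensus-Based Optimization (CBO)}\label{sub:cbo}

Fix $\beta>0$. For a probability measure $\mu$ on $\R^d$, let $\wm(\mu)$ and $\wc(\mu)$ be the mean and the covariance of the reweighted measure
\[
 L_\beta\mu:=\frac{\e^{-\beta f}\mu}{\int\e^{-\beta f}\,\dd\mu}.
\]
In CBO, introduced in \cite{PTTM}, each of $J$ particles is attracted to the weighted mean of the empirical measure $\mu^J_t:=\frac1J\sum_{j=1}^J\delta_{\xn j_t}$:
\begin{equation}\label{eq:cbo}
 \dd\xn j_t=-\bigl(\xn j_t-\wm(\mu^J_t)\bigr)\,\dd t+S\bigl(\xn j_t-\wm(\mu^J_t)\bigr)\,\dd W^{(j)}_t .
\end{equation}
Here $S\colon\R^d\to\R^{d\times d}$ is globally Lipschitz and the $W^{(j)}$ are independent Brownian motions in $\R^d$. The initial positions are i.i.d.\ with law $\rb_0$ and independent of the Brownian motions.

\subsection{Consensus-Based Sampling (CBS)}\label{sub:cbs}

CBS, introduced in \cite{CHSV}, has the same drift, and its noise is shaped by the weighted covariance. With a parameter $\lambda>0$, the particles solve
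\begin{equation}\label{eq:cbs}
 \dd\xn j_t=-\bigl(\xn j_t-\wm(\mu^J_t)\bigr)\,\dd t+\sqrt{2\lambda^{-1}\wc(\mu^J_t)}\,\dd W^{(j)}_t .
\end{equation}

\subsection{Propagation of chaos}\label{sub:lit}

In both methods the particles interact through a finite-dimensional parameter,
\[
 \Theta(\mu):=\wm(\mu)\quad\text{for CBO},\qquad
 \Theta(\mu):=\Bigl(\wm(\mu),\sqrt{\wc(\mu)}\Bigr)\quad\text{for CBS}.
\]
Indeed, \eqref{eq:cbo} and \eqref{eq:cbs} have the form
\begin{equation}\label{eq:particles}
 \dd\xn j_t=b\bigl(\xn j_t,\Theta(\mu^J_t)\bigr)\,\dd t+\sigma\bigl(\xn j_t,\Theta(\mu^J_t)\bigr)\,\dd W^{(j)}_t ,
\end{equation}
where $b(x,\theta)=m-x$, with $\theta=m$ and $\sigma(x,\theta)=S(x-m)$ for CBO, and with $\theta=(m,\Gamma)$ and $\sigma(x,\theta)=\sqrt{2/\lambda}\,\Gamma$ for CBS. The functions $b$ and $\sigma$ are globally Lipschitz. Following Sznitman \cite{Szn}, one couples \eqref{eq:particles} with the i.i.d.\ mean-field particles
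\begin{equation}\label{eq:mf}
 \dd\xl j_t=b\bigl(\xl j_t,\Theta(\rb_t)\bigr)\,\dd t+\sigma\bigl(\xl j_t,\Theta(\rb_t)\bigr)\,\dd W^{(j)}_t,
 \qquad \xl j_0=\xn j_0,\qquad \rb_t=\Law\bigl(\xl j_t\bigr),
\end{equation}
whose empirical measure is denoted by $\mb^J_t$. The difficulty is that $\Theta$ is not globally Lipschitz. It has been addressed in the following ways.
\begin{itemize}
 \item Compactness arguments give convergence without a rate \cite{HQ,KWZ}.

 \item Coupling gives the rate $J^{-1/2}$ for CBO on compact hypersurfaces \cite{FHPS}, and in $\R^d$ after restriction to an event of large probability \cite{FKR}. An unrestricted limit for a variant of CBO, without an algebraic rate, is obtained with stopping times in \cite{KST}.

 \item The unrestricted estimate with rate $J^{-1/2}$ is due to \cite{GHV}, where $\Theta(\mu^J_t)-\Theta(\rb_t)$ is split at $\Theta(\mb^J_t)$. The first difference is bounded by Wasserstein stability estimates, whose constant depends on a moment of the random measure $\mb^J_t$. The event on which this moment is large is removed, by an indicator or a stopping time, and is controlled with moment bounds for \eqref{eq:particles} that are uniform in $J$. The second difference is bounded by a theorem of Doukhan and Lang on moments of ratios \cite{DL}. For CBS, each difference also requires its own inequality for matrix square roots.

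 \item These techniques have since been applied to the ensemble Langevin sampler \cite{Vaes} and to further variants of CBO \cite{Haug}. Under additional assumptions, estimates that are uniform in time are proved in \cite{GHKV}.
\end{itemize}

\subsection{Our contributions}\label{sub:contrib}

We never evaluate $\Theta$ at $\mb^J_t$. We write $\Theta(\mu)=F(\int\phi\,\dd\mu)$ and insert $\mb^J_t$ only in the integral, which is linear in the measure. The function $F$ then has to be Lipschitz only near the deterministic points $\int\phi\,\dd\rb_t$, where it is smooth. Away from these points a growth bound is enough. This has three consequences.
\begin{itemize}
 \item A single inequality, Lemma~\ref{lem:key}, replaces the stability estimates, the excursion bound, the $J$-uniform moment bounds and the ratio estimates of \cite{GHV}. Both mean-field limits follow from it and Gr\"onwall's lemma (Theorem~\ref{thm:main}).

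 \item The same inequality gives well-posedness of \eqref{eq:mf} by Picard iteration, so that no result of \cite{GHV} is needed.

 \item After a truncation, the argument gives the rate $J^{-1/2}$ throughout the finite-moment range of \cite[Remarks 2.7 and 2.11]{GHV}, and beyond it (Theorem~\ref{thm:finite}).
\end{itemize}

Several of the ideas have precedents. That a local Lipschitz bound and linear growth yield an estimate which is global in one argument is the content of \cite[Corollary 3.3]{GHV}. Our change is to anchor this estimate at $\rb_t$ and to count the sampling error as part of the distance. Treating a function of sample moments by smoothness near the true value and by a crude bound elsewhere is the classical delta method for moments \cite[Section 27.7]{Cramer}. Dividing only by the exact normalizing constant is also a familiar device in importance sampling \cite{APSS}.

Section~\ref{sec:main} contains the key lemma and the proof of the main theorem. They use four elementary facts, which are proved in Section~\ref{sec:aux}. Section~\ref{sec:wp} treats well-posedness, and Section~\ref{sec:ext} treats initial laws with finitely many moments.

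\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of vectors, matrices (the Frobenius norm) and tuples of these, and we set $\jb x:=1+|x|$ and $\mu[g]:=\int g\,\dd\mu$. The set of probability measures on $\R^d$ with finite $p$-th moment is $\cP_p$, the quadratic Wasserstein distance is $\cW_2$, and the unweighted covariance of $\mu$ is $\mathcal C(\mu)$. The symbols $\succcurlyeq$ and $\succ$ refer to the usual order on symmetric matrices. A final time $T>0$ is fixed. Constants $C$ may depend on $d,f,\beta,\lambda,S,T,\rb_0$ and on the parameters $p,q,R$ below, but never on $J$, $j$ or $t$.

\section{Main results}\label{sec:main}

After listing the assumptions (Subsection~\ref{sub:ass}) and stating well-posedness (Subsection~\ref{sub:wp}), we prove the key inequality in Subsection~\ref{sub:key} and the mean-field limits in Subsection~\ref{sub:mfl}.

\subsection{Main assumptions}\label{sub:ass}

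The following assumption is in force in the whole paper. It describes exactly the class $\mathcal A(s,\ell,\ell)$ of \cite{GHV}; for $\ell=0$, condition (H2) says that $f$ is bounded.

\begin{assumption}
The infimum $f_\star$ of $f$ is finite, and there are $s,\ell\ge0$ and $c\ge1$ such that, for all $x,y\in\R^d$,
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=*]
 \item $|f(x)-f(y)|\le c\,(1+|x|+|y|)^s\,|x-y|$,
 \item $c^{-1}|x|^\ell-c\le f(x)-f_\star\le c\,(1+|x|^\ell)$.
\end{enumerate}
\end{assumption}

Let $w:=\e^{-\beta(f-f_\star)}$, which takes values in $(0,1]$. To treat the two methods together, set
\[
 \begin{aligned}
  n&:=1, & \phi(x)&:=w(x)\,(1,x) &&\text{for CBO},\\
  n&:=2, & \phi(x)&:=w(x)\,(1,x,x\otimes x) &&\text{for CBS},
 \end{aligned}
 \qquad\qquad
 k:=\begin{cases}2(s+n)&\text{if }\ell=0,\\ n&\text{if }\ell>0.\end{cases}
\]
Thus $\Theta(\mu)$ is a function of $\mu[\phi]$, and $|\phi(x)|\le C\jb x^n\le C\jb x^k$. For $R\ge1$ let
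\[
 \cQ_R:=\Bigl\{\rho\in\cP_{k+n}:\ \rho\bigl[\jb x^{k+n}\bigr]\le R\ \text{ and, for CBS only, }\ \mathcal C(\rho)\succcurlyeq R^{-1}\mathrm I_d\Bigr\}.
\]
We call $\rb_0$ \emph{admissible} if it lies in some $\cQ_R$, that is, if $\rb_0\in\cP_{k+n}$ and, for CBS, $\mathcal C(\rb_0)\succ0$.

\subsection{Well-posedness for CBO and CBS}\label{sub:wp}

We first recall the standard estimates for equations with Lipschitz coefficients; see for example \cite[Section 2.5]{Krylov}. Let $p\ge2$ and $\rb_0\in\cP_p$, and fix $j$. For a continuous adapted process $\theta$ with $\int_0^T\E|\theta_u|^p\,\dd u<\infty$, the equation
\[
 \dd Y_t=b(Y_t,\theta_t)\,\dd t+\sigma(Y_t,\theta_t)\,\dd W^{(j)}_t,\qquad Y_0=\xn j_0,
\]
has a unique solution $Y^\theta$. By the Burkholder--Davis--Gundy inequality and Gr\"onwall's lemma, there is $C$ such that, for any two such processes $\theta,\theta'$ and all $t\le T$,
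\begin{align}
 \E\sup_{u\le t}\bigl|Y^\theta_u\bigr|^p&\le C\Bigl(1+\int_0^t\E|\theta_u|^p\,\dd u\Bigr),\label{eq:S1}\\
 \E\sup_{u\le t}\bigl|Y^\theta_u-Y^{\theta'}_u\bigr|^p&\le C\int_0^t\E|\theta_u-\theta'_u|^p\,\dd u.\label{eq:S2}
\end{align}
The next statement specifies the solutions that we consider, which are those of \cite[Theorems 2.2--2.4]{GHV}. It is proved in Section~\ref{sec:wp}.

\begin{proposition}[Existence and uniqueness]\label{prop:wp}
Let $\rb_0$ be admissible.
\begin{enumerate}[label=\textup{(\roman*)}]
 \item For each $J$, the system \eqref{eq:particles} has a unique strong solution. If $\rb_0\in\cP_p$ with $p\ge2$, then $\E\sup_{t\le T}|\Theta(\mu^J_t)|^p<\infty$.
 \item Equation \eqref{eq:mf} has a unique strong solution for which $t\mapsto\Theta(\rb_t)$ is continuous on $[0,T]$.
\end{enumerate}
\end{proposition}

\subsection{Key preparatory lemma}\label{sub:key}

\begin{lemma}[Stability around the mean-field law]\label{lem:key}
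Let $\Phi(x):=\bigl(\phi(x),\jb x^k\bigr)$. For every $R\ge1$ there is $C$ such that, for all $\mu\in\cP_2$, $\nu\in\cP_{k+n}$ and $\rho\in\cQ_R$,
\begin{equation}\label{eq:key}
 |\Theta(\mu)-\Theta(\rho)|\le C\Bigl(\cW_2(\mu,\nu)+\bigl|\nu[\Phi]-\rho[\Phi]\bigr|\Bigr).
\end{equation}
\end{lemma}

The constant depends on neither $\mu$ nor $\nu$, which will be the two empirical measures. The proof uses three facts from Section~\ref{sec:aux}.
\begin{enumerate}[(a)]
 \item \textbf{Linear growth} (Lemma~\ref{lem:growth}). For all $\mu\in\cP_2$, we have $|\Theta(\mu)|\le C\mu[\jb x^n]^{1/n}$.
 \item \textbf{Increments of $\phi$} (Lemma~\ref{lem:phi}). For all $x,y\in\R^d$,
 \[
  |\phi(x)-\phi(y)|\le C\bigl(\jb y^{k/2}|x-y|+|x-y|^2\bigr).
 \]
 \item \textbf{Local Lipschitz bound} (Lemma~\ref{lem:local}). There is $\delta>0$ such that, for all $\mu\in\cP_2$ and $\rho\in\cQ_R$,
 \[
  \bigl|\mu[\phi]-\rho[\phi]\bigr|\le\delta\quad\Longrightarrow\quad|\Theta(\mu)-\Theta(\rho)|\le C\bigl|\mu[\phi]-\rho[\phi]\bigr|.
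 \]
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\varepsilon:=\cW_2(\mu,\nu)+|\nu[\Phi]-\rho[\Phi]|$, so that $\nu[\jb x^n]\le\nu[\jb x^k]\le R+\varepsilon$. Integrate (b) against an optimal coupling of $\mu$ and $\nu$ and use the Cauchy--Schwarz inequality to get
\[
 \bigl|\mu[\phi]-\rho[\phi]\bigr|\le\bigl|\mu[\phi]-\nu[\phi]\bigr|+\varepsilon\le C\bigl(\sqrt{R+\varepsilon}\;\varepsilon+\varepsilon^2\bigr)+\varepsilon .
\]
Hence there is a constant $C_0$ such that
\begin{equation}\label{eq:small}
 \varepsilon<1\quad\Longrightarrow\quad\bigl|\mu[\phi]-\rho[\phi]\bigr|\le C_0\,\varepsilon .
\end{equation}
Let $\varepsilon_0:=\min\{1,\delta/C_0\}$. If $\varepsilon<\varepsilon_0$, then \eqref{eq:key} follows from \eqref{eq:small} and (c). If $\varepsilon\ge\varepsilon_0$, we use (a) instead. Since $n\le2$, Minkowski's inequality gives $\mu[\jb x^n]^{1/n}\le\nu[\jb x^n]^{1/n}+\cW_2(\mu,\nu)\le R+2\varepsilon$, and so
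\[
 |\Theta(\mu)|+|\Theta(\rho)|\le C(R+\varepsilon)\le C\Bigl(\frac R{\varepsilon_0}+1\Bigr)\varepsilon .\qedhere
\]
\end{proof}

\subsection{Quantitative mean-field limit for CBO and CBS}\label{sub:mfl}

\begin{theorem}[Mean-field limit; {\cite[Theorems 2.6 and 2.10]{GHV}}]\label{thm:main}
Let $f$ satisfy Assumption~H and let all moments of $\rb_0$ be finite. For CBS, assume also that $\mathcal C(\rb_0)\succ0$. For every $p>0$ there is $C$ such that the solutions of \eqref{eq:particles} and \eqref{eq:mf} satisfy
\begin{equation}\label{eq:main}
 \Bigl(\E\sup_{t\le T}\bigl|\xn j_t-\xl j_t\bigr|^p\Bigr)^{1/p}\le CJ^{-1/2}
 \qquad\text{for all } J\ge1\text{ and }1\le j\le J.
\end{equation}
\end{theorem}

We use the Marcinkiewicz--Zygmund inequality \cite[Section 10.3]{CT} in the following form. If $p\ge2$ and $Z_1,\dots,Z_J$ are i.i.d.\ random vectors in $L^p$, then
\begin{equation}\label{eq:MZ}
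 \E\Bigl|\frac1J\sum_{j=1}^JZ_j-\E Z_1\Bigr|^p\le CJ^{-p/2}\,\E|Z_1|^p,
\end{equation}
where $C$ depends only on $p$ and the dimension.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Jensen's inequality we may take $p\ge2$. Let
\[
 D(t):=\E\bigl|\Theta(\mu^J_t)-\Theta(\rb_t)\bigr|^p ,
\]
which for each fixed $J$ is bounded on $[0,T]$ by Proposition~\ref{prop:wp}. By \eqref{eq:S2}, for every $j$,
\begin{equation}\label{eq:path}
 \E\sup_{u\le t}\bigl|\xn j_u-\xl j_u\bigr|^p\le C\int_0^tD(u)\,\dd u .
\end{equation}
The path $t\mapsto\Theta(\rb_t)$ is deterministic and continuous. Therefore every moment of $\rb_t$ is bounded on $[0,T]$ by \eqref{eq:S1}, and all the $\rb_t$ lie in one set $\cQ_R$ by Lemma~\ref{lem:collapse}. Apply Lemma~\ref{lem:key} to $(\mu,\nu,\rho)=(\mu^J_t,\mb^J_t,\rb_t)$. Since $\cW_2(\mu^J_t,\mb^J_t)^p\le\frac1J\sum_j|\xn j_t-\xl j_t|^p$, we find
\[
 D(t)\le\frac CJ\sum_{j=1}^J\E\bigl|\xn j_t-\xl j_t\bigr|^p+C\,\E\Bigl|\frac1J\sum_{j=1}^J\Phi\bigl(\xl j_t\bigr)-\rb_t[\Phi]\Bigr|^p
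 \le C\int_0^tD(u)\,\dd u+CJ^{-p/2},
\]
by \eqref{eq:path}, \eqref{eq:MZ} and $|\Phi(x)|\le C\jb x^k$. Gr\"onwall's lemma gives $D\le CJ^{-p/2}$ on $[0,T]$, and \eqref{eq:path} turns this into \eqref{eq:main}.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

We now prove facts (a), (b) and (c), and check that the mean-field laws stay in a set $\cQ_R$.

\subsection{Bound on weighted moments}

The following is a version of \cite[Lemma 3.3]{CCTT} and \cite[Proposition A.4]{GHV}. We prove it by doubling the variable, as one does for Chebyshev's sum inequality.

\begin{lemma}[Linear growth]\label{lem:growth}
For all $\mu\in\cP_2$, we have $|\Theta(\mu)|^n\le L_\beta\mu[|x|^n]\le C\mu[\jb x^n]$.
\end{lemma}

\begin{proof}
The first bound is the triangle inequality for CBO. For CBS it is the identity $|\wm(\mu)|^2+\tr\wc(\mu)=L_\beta\mu[|x|^2]$. For the second bound, we claim that every pair $x,y$ satisfies $w(x)\le Cw(y)$ or $\jb x\le C\jb y$. If $\ell=0$, the first alternative always holds, because $f$ is bounded. If $\ell>0$, the first holds when $f(x)\ge f(y)$, and the second follows from (H2) when $f(x)<f(y)$. Consequently,
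\[
 \jb x^nw(x)\le C\bigl(\jb x^nw(y)+\jb y^nw(x)\bigr)\qquad\text{for all }x,y .
\]
Integration against $\mu\otimes\mu$ gives $\mu[\jb x^nw]\le2C\mu[\jb x^n]\,\mu[w]$, and we divide by $\mu[w]$.
\end{proof}

\subsection{Local estimates for the weighted moments}

\begin{lemma}[Increments of $\phi$]\label{lem:phi}
For all $x,y\in\R^d$, we have $|\phi(x)-\phi(y)|\le C\bigl(\jb y^{k/2}|x-y|+|x-y|^2\bigr)$.
\end{lemma}

\begin{proof}
Suppose that $|x-y|\le1$, so that $\jb x$ and $\jb y$ agree up to a factor $2$. The function $\phi$ is $w$ times a polynomial of degree $n$, and $|w(x)-w(y)|\le\beta\max\{w(x),w(y)\}\,|f(x)-f(y)|$. By (H1),
\[
 |\phi(x)-\phi(y)|\le C\max\{w(x),w(y)\}\,\jb y^{s+n}\,|x-y| .
\]
This suffices if $\ell=0$, since then $s+n=k/2$. If $\ell>0$, then $w$ decays faster than any power by (H2), so the factor in front of $|x-y|$ is bounded.

Suppose that $|x-y|>1$. If $\ell>0$, the claim holds because $\phi$ is bounded. If $\ell=0$, then $n\le k/2$ and the claim follows from the bound
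\begin{equation}\label{eq:crude}
 |\phi(x)|+|\phi(y)|\le C\bigl(\jb y^n+|x-y|^n\bigr)\le C\bigl(\jb y^n+|x-y|^2\bigr),
\end{equation}
which is valid for all $x$, $y$ and $\ell$.
\end{proof}

\begin{lemma}[Local Lipschitz bound]\label{lem:local}
For every $R\ge1$ there are $\delta,C>0$ such that $|\Theta(\mu)-\Theta(\rho)|\le C|\mu[\phi]-\rho[\phi]|$ whenever $\mu\in\cP_2$, $\rho\in\cQ_R$ and $|\mu[\phi]-\rho[\phi]|\le\delta$.
\end{lemma}

\begin{proof}
We have $\Theta(\mu)=F(\mu[\phi])$, where for CBO and CBS respectively
\[
 F(z_0,z_1)=\frac{z_1}{z_0},\qquad F(z_0,z_1,z_2)=\frac1{z_0}\Bigl(z_1,\sqrt{z_0z_2-z_1\otimes z_1}\Bigr),
\]
and $z_2$ ranges over symmetric matrices. The square root is smooth on positive definite matrices, so $F$ is smooth on the open set $U:=\{z_0>0\}$, respectively $U:=\{z_0>0,\ z_0z_2\succ z_1\otimes z_1\}$.

The set $K:=\{\rho[\phi]:\rho\in\cQ_R\}$ is contained in $U$. Indeed $\rho[w]>0$, and for CBS the measure $\rho$ is not carried by an affine hyperplane. The same is then true of the equivalent measure $L_\beta\rho$, so that $\wc(\rho)\succ0$.

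Moreover, $K$ is compact. The bound on the moment of order $k+n$ implies that every sequence in $\cQ_R$ has a weakly convergent subsequence, along which the integrals of continuous functions of growth $O(\jb x^n)$ converge. This applies to $\phi$ and, for CBS, to the first and second moments. Together with Fatou's lemma, it shows that the limit lies in $\cQ_R$.

Choose $\delta$ so that the closed $\delta$-neighbourhood of $K$ lies in $U$. The derivative of $F$ is bounded on this compact neighbourhood, which contains the segment from $\rho[\phi]$ to $\mu[\phi]$. The mean value inequality gives the claim.
\end{proof}

\subsection{No collapse in finite time}

The covariance bound in the next proof is that of \cite[Proposition 3.9]{GHV}. Here it is read off from the explicit solution.

\begin{lemma}\label{lem:collapse}
Let $\rb_0$ be admissible. For every $M>0$ there is $R$ such that $\Law(Y^\theta_t)\in\cQ_R$ for all $t\le T$ and all deterministic continuous paths $\theta$ with $\sup_{t\le T}|\theta_t|\le M$.
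\end{lemma}

\begin{proof}
The moment bound is \eqref{eq:S1} with $p=k+n$. For CBS, with $\theta=(m,\Gamma)$,
\[
 Y^\theta_t=\e^{-t}\xn j_0+\int_0^t\e^{u-t}m_u\,\dd u+\sqrt{2/\lambda}\int_0^t\e^{u-t}\,\Gamma_u\,\dd W^{(j)}_u .
\]
The two integrals are independent of $\xn j_0$, so $\mathcal C(\Law(Y^\theta_t))\succcurlyeq\e^{-2T}\mathcal C(\rb_0)\succ0$.
\end{proof}

\section{Proof of the well-posedness results}\label{sec:wp}

\begin{proof}[Proof of Proposition~\ref{prop:wp}\,\textup{(i)}]
This is the argument of \cite{CCTT,GHV}. Let $\mu=\frac1J\sum_j\delta_{x_j}$. The first bound of Lemma~\ref{lem:growth} gives $|\Theta(\mu)|\le\max_j|x_j|$. The weights $\omega_j:=w(x_j)/\sum_iw(x_i)$ are positive and locally Lipschitz in $(x_1,\dots,x_J)$. Hence $\wm(\mu)$ is locally Lipschitz, and so is the matrix $A$ with rows $\sqrt{\omega_j}\,(x_j-\wm(\mu))^{\mathsf T}$. Since $\wc(\mu)=A^{\mathsf T}A$, the same holds for $\sqrt{\wc(\mu)}$, by the inequality
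\[
 \bigl|\sqrt{A^{\mathsf T}A}-\sqrt{B^{\mathsf T}B}\bigr|\le\sqrt2\,|A-B|
\]
of Araki and Yamagami \cite{AY}, valid for all matrices of equal size. Thus \eqref{eq:particles} is an equation in $\R^{dJ}$ with locally Lipschitz coefficients of linear growth. Such an equation has a unique strong solution, and its supremum over $[0,T]$ is in $L^p$, $p\ge2$, whenever the initial datum is \cite[Chapter 2]{Mao}.
\end{proof}

The inequality of \cite{AY} plays no role in the estimate \eqref{eq:main}. The finiteness of moments for fixed $J$ uses only linear growth, so the proof of Theorem~\ref{thm:main} applies to any solution of \eqref{eq:particles}.

For the mean-field equation we use the fixed-point formulation of \cite{CCTT,GHV}, with a contraction in place of the Leray--Schauder theorem. For CBO, a different contraction argument, based on a cut-off, is given in \cite{Baldi}.

\begin{proof}[Proof of Proposition~\ref{prop:wp}\,\textup{(ii)}]
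For a deterministic continuous path $\theta$, let
\[
 \mathcal T(\theta)_t:=\Theta\bigl(\Law(Y^\theta_t)\bigr)=F\bigl(\E\,\phi(Y^\theta_t)\bigr).
\]
This path does not depend on $j$. It is continuous by \eqref{eq:S1} and dominated convergence, since $\E\,\phi(Y^\theta_t)\in U$ by Lemma~\ref{lem:collapse}. The solutions in (ii) are exactly the processes $Y^\theta$ with $\mathcal T(\theta)=\theta$.

Lemma~\ref{lem:growth} and \eqref{eq:S1} give a constant $C_1$ with $|\mathcal T(\theta)_t|^2\le C_1\bigl(1+\int_0^t|\theta_u|^2\,\dd u\bigr)$. The closed set of continuous paths satisfying $|\theta_t|^2\le C_1\e^{C_1t}$ on $[0,T]$ is therefore invariant under $\mathcal T$, and it contains every fixed point by Gr\"onwall's lemma. For $\theta,\theta'$ in this set, Lemma~\ref{lem:collapse}, Lemma~\ref{lem:key} with $\nu=\rho$, and \eqref{eq:S2} yield
\[
 |\mathcal T(\theta)_t-\mathcal T(\theta')_t|^2\le C\,\E\bigl|Y^\theta_t-Y^{\theta'}_t\bigr|^2\le C\int_0^t|\theta_u-\theta'_u|^2\,\dd u .
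\]
Some iterate of $\mathcal T$ is thus a contraction for the uniform norm, and $\mathcal T$ has exactly one fixed point.
\end{proof}

\section{Extensions and perspectives}\label{sec:ext}

\subsection{Initial laws with finitely many moments}

For $p\ge2$, the proof of Theorem~\ref{thm:main} uses only the moment of order $kp$ of $\rb_0$. This order equals $np$ when $\ell>0$. A truncation shows that $np$ moments also suffice for bounded $f$, as long as $\rb_0$ is admissible.

\begin{theorem}[Mean-field limit with finitely many moments]\label{thm:finite}
Let $f$ satisfy Assumption~H and let $\rb_0\in\cP_q$ with $q\ge k+n$. For CBS, assume also that $\mathcal C(\rb_0)\succ0$. Then \eqref{eq:main} holds for all $0<p\le q$ in the case of CBO, and for all $0<p\le q/2$ in the case of CBS.
\end{theorem}

\begin{remark}
This contains the finite-moment statements of \cite[Remarks 2.7 and 2.11]{GHV}. They cover $p\le q/2$, with a decay exponent of at most $\min\{\frac12,\frac{q-p}{2p^2}\}$, and the required values of $q$ compare as follows.
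\[
 \begin{array}{l|cccc}
  &\text{CBO},\ \ell>0&\text{CBO},\ \ell=0&\text{CBS},\ \ell>0&\text{CBS},\ \ell=0\\ \hline
  \text{\cite{GHV}}&q\ge4&q\ge2s+4&q\ge4&q\ge4s+8\\
  \text{Theorem~\ref{thm:finite}}&q\ge2&q\ge2s+3&q\ge4&q\ge2s+6
 \end{array}
\]
For example, when $\ell>0$, $q=4$ and $p=2$, the rate improves from $J^{-1/4}$ to $J^{-1/2}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
It is enough to treat $p=q/n$, which is at least $2$. As before, the $\rb_t$ lie in one set $\cQ_R$ and have bounded $q$-th moments.

\medskip\noindent\textbf{Step 1: Truncating the key inequality.}
Define
\[
 g(y):=\jb y^k\,\mathsf 1_{\{\jb y^k\le\sqrt J\}},\qquad
 h(y):=\jb y^n\,\mathsf 1_{\{\jb y^k>\sqrt J\}},\qquad
 \Psi(y):=\bigl(\phi(y),\jb y^n,h(y)\bigr).
\]
Every $\rho\in\cQ_R$ satisfies $\rho[g]\le R$ and $\rho[h]\le J^{-1/2}\rho[\jb y^{k+n}]\le RJ^{-1/2}$. Using Lemma~\ref{lem:phi} if $\jb y^k\le\sqrt J$, and \eqref{eq:crude} otherwise, we obtain
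\begin{equation}\label{eq:trunc}
 |\phi(x)-\phi(y)|\le C\Bigl(\sqrt{g(y)}\,|x-y|+|x-y|^2+h(y)\Bigr).
\end{equation}
Let $(\mu,\nu,\rho)=(\mu^J_t,\mb^J_t,\rb_t)$ and
\[
 \varepsilon:=\cW_2(\mu,\nu)+\xi,\qquad
 \xi:=\bigl|\nu[\Psi]-\rho[\Psi]\bigr|+J^{-1/2}+\mathsf 1_{\{\nu[g]>2R+1\}} .
\]
Then $\nu[\jb y^n]\le R+\varepsilon$ and $\nu[h]\le(R+1)\varepsilon$. If $\varepsilon<1$, then also $\nu[g]\le2R+1$. Integrating \eqref{eq:trunc} against an optimal coupling therefore proves \eqref{eq:small} for the present $\varepsilon$, with $C_0$ independent of $J$. The two cases that follow \eqref{eq:small} apply without change, and they give $|\Theta(\mu)-\Theta(\rho)|\le C\bigl(\cW_2(\mu,\nu)+\xi\bigr)$.

\medskip\noindent\textbf{Step 2: Bounding the sampling error.}
Since $|\Psi(y)|\le C\jb y^n$ and $np=q$, inequality \eqref{eq:MZ} gives $\E|\nu[\Psi]-\rho[\Psi]|^p\le CJ^{-p/2}$. Since $0\le g\le\sqrt J$ and $\e^v\le1+2v$ for $v\in[0,1]$, independence gives
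\[
 \E\,\e^{\sqrt J\,\nu[g]}=\rho\bigl[\e^{g/\sqrt J}\bigr]^J\le\Bigl(1+\frac{2R}{\sqrt J}\Bigr)^J\le\e^{2R\sqrt J}.
\]
By Markov's inequality, $\mathbf P\bigl(\nu[g]>2R+1\bigr)\le\e^{-\sqrt J}$. Altogether $\E\,\xi^p\le CJ^{-p/2}$.

\medskip\noindent\textbf{Conclusion.}
The two steps and \eqref{eq:path} give $D(t)\le C\int_0^tD(u)\,\dd u+CJ^{-p/2}$, and we finish as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Sharpness and limitations}

For CBO, neither the rate nor the range $p\le q$ in Theorem~\ref{thm:finite} can be improved in general. If $f$ is constant and $S=0$, then
\[
 \xn j_t-\xl j_t=(1-\e^{-t})\Bigl(\frac1J\sum_{i=1}^J\xn i_0-\E\xn1_0\Bigr).
\]
For $t>0$, this variable lies in $L^p$ only if $\rb_0\in\cP_p$. By the central limit theorem it has exact order $J^{-1/2}$, unless $\rb_0$ is a point mass. We do not claim that the threshold $k+n$, or the range of $p$ for CBS, is optimal.

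As in \cite{GHV}, the constant in \eqref{eq:main} grows with $T$, and we have not tracked its dependence on $d$ and $\beta$. The stability estimate for $\sqrt{\wc}$ between two possibly degenerate measures \cite[Proposition 3.2]{GHV} is of independent interest; our argument avoids it and does not reprove it.

\end{document}
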